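\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\RW}{\mathcal{R}}

\begin{document}
\title{On the Runtime of Exact Channel Simulation\\ with Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling-based channel simulation encodes a sample from a target $Q$ as an index into a shared i.i.d.\ sequence drawn from a proposal $P$.
Goc and Flamich showed that a causal rejection sampler must read at least $\exp_2(D_\infty[Q\|P])$ proposals on average, which is already infinite for a shifted Gaussian.
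We determine how far this barrier falls when an encoder who knows $Q$ and $P$ can query the proposals in superposition.
A query applies a unitary controlled by the addressed proposal; the message and the decoder stay classical, and the sample stays exact.
Concretely, let $w(h)=P(dQ/dP\ge h)$ and $\RW=\int_0^\infty\sqrt{w(h)}\,dh$.
For all $Q\ll P$, we prove that the optimal expected number of queries $T^*$ satisfies $c_-\RW-1\le T^*\le c_+\RW+4$, where $c_-\approx0.4145$ and $c_+=(\pi+2)/8\approx0.6427$.
Neither $c_-$ nor $c_+$ can be improved.
Furthermore, $17\RW$ expected queries suffice to also keep the index entropy within $7$ bits of the channel simulation divergence.
Finally, for a standard Gaussian shifted by a distance $s\to\infty$, we obtain $T^*\sim c_-(2\pi s^2)^{1/4}e^{s^2/2}$.
\end{abstract}

\section{Introduction}
\noindent
Let Alice and Bob share a sequence $X_1,X_2,\dots$ of i.i.d.\ samples from $P$.
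Alice is given a target $Q\ll P$ and must send Bob an index $N$ such that $X_N\sim Q$.
When $Q$ is the output law of a channel at Alice's input, this simulates one use of the channel \cite{harsha,lielgamal}.

Goc and Flamich \cite{gf} studied the two costs of this task for causal rejection samplers (CRS), whose index is a stopping time $K$.
They showed that the optimal index entropy is within a constant of their channel simulation divergence $D_{CS}[Q\|P]$.
This divergence has since led to constant-gap characterizations of general channel simulation \cite{fsw,fhal,li}.
For the runtime, they proved that every set $A$ satisfies
\begin{equation}\label{eq:classical}
Q(A)\le P(A)\,\E[K],\qquad\text{and hence}\qquad \E[K]\ge\exp_2(D_\infty[Q\|P]).
\end{equation}
Standard rejection sampling attains this bound, and permission to return an earlier proposal does not help \cite[App.~A]{gf}, \cite[Thm.~3.2.1]{thesis}.

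However, in practice $X_i$ is computed from $i$ and a shared seed, so an encoder with a quantum computer could evaluate it on a superposition of indices.
Amplitude amplification \cite{grover,bhmt}, as used in the quantum rejection sampling of Ozols, Roetteler and Roland \cite{orr}, reduces the cost to the order of $\exp_2(D_\infty[Q\|P]/2)$.
This is still infinite whenever $dQ/dP$ is unbounded.
The lower bound of \cite{orr} concerns the preparation of a coherent state, whereas Alice only needs a classical index and may stop at a random time.

\textit{Contributions.}
We show that her optimal expected number of queries $T^*$ is governed by the \emph{root-width} $\RW=\int_0^\infty\sqrt{P(dQ/dP\ge h)}\,dh$.
Let $\nu\approx0.13005$ be the unique solution in $(0,1/3)$ of $(1-\nu)(1-3\nu)=2\nu\ln(1/\nu)$, and set
\begin{equation}\label{eq:constants}
c_-=\frac{\sqrt\nu}{1-\nu}\approx0.4145,\qquad c_+=\frac{\pi+2}{8}\approx0.6427.
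\end{equation}
In the query model of Definition~\ref{def:sampler}, we prove that:
\begin{itemize}
\item Every exact sampler needs at least $c_-\RW-1$ expected queries, and $c_+\RW+4$ suffice (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item Both leading constants are optimal. Conditioning $P$ on a rare event attains $c_+$, and shifting a Gaussian far attains $c_-$.
\item A single sampler achieves both $17\RW$ expected queries and $\Ent[N]\le D_{CS}[Q\|P]+7$ (Theorem~\ref{thm:code}).
\item For i.i.d.\ products with a finite R\'enyi divergence of some order above $2$, the runtime exponent drops from $D_\infty$ to exactly $D_2/2$ (Section~\ref{sec:gauss}).
\end{itemize}
An upper bound of order $\RW$ follows easily by running Grover search on a random level set of $dQ/dP$.
The substance of our results lies in the lower bound, the two sharp constants and the simultaneous codelength guarantee.

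The special case $Q=P(\cdot\mid A)$ is unstructured search.
There, Zalka \cite{zalka} found the optimal success probability for a fixed number of queries.
The best expected cost we know of is about $0.690/\sqrt{P(A)}$, from the restart strategy of Boyer et al.\ \cite{bbht}; we show that the optimal constant is $c_+$.
We count actual oracle calls, in contrast to the quantum Las Vegas complexity of Belovs and Yolcu \cite{by}, which charges only the squared norm of the queried part of the state.

\section{Background}
\noindent
\textit{Notation.}
Throughout, $Q\ll P$ are Borel probability measures on a Polish space $\Omega$, and $r=dQ/dP$.
We write $\E_P[f]=\int f\,dP$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.
Entropies and the R\'enyi divergences $D_\alpha[Q\|P]=\frac1{\alpha-1}\log_2\E_P[r^\alpha]$ are in bits.

\textit{The width function} of \cite{gf} is $w(h)=P(r\ge h)$.
It is a probability density on $(0,\infty)$, and $H$ will denote a variable with this density.
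Thus $D_{CS}[Q\|P]=\E[-\log_2w(H)]$.
Since $r=\int_0^\infty\Ind[r\ge h]\,dh$, we have the layer decomposition
\begin{equation}\label{eq:layers}
Q=\int_0^\infty P(\,\cdot\mid r\ge h)\,w(h)\,dh .
\end{equation}

\textit{Quantum samplers} alternate between queries and measurements that decide whether to stop.
\begin{definition}[Quantum Sampler]\label{def:sampler}
A quantum sampler acts on $\ell^2(\mathbb N)\otimes\mathcal W$, where the workspace $\mathcal W$ is a separable Hilbert space, and starts in a unit vector $\psi_0$.
After $t\ge0$ queries, it performs a measurement with operators $C_t$ and $(E_{t,i})_{i\in\mathbb N}$, where $C_t^\dagger C_t+\sum_iE_{t,i}^\dagger E_{t,i}=I$.
On outcome $E_{t,i}$ it stops with $T=t$ and $N=i$.
On outcome $C_t$ it applies the query
\[
O_t=\sum_i|i\rangle\langle i|\otimes O_{t,i}(X_i),
\]
where $O_{t,i}$ is a measurable map from $\Omega$ to the unitaries on $\mathcal W$.
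The vector $\psi_0$, the measurements and the maps $O_{t,i}$ may depend on $Q$, $P$ and private randomness, but not on the proposals.
The sampler is \emph{exact} if $T<\infty$ almost surely and $X_N\sim Q$.
We write $T^*$ for the infimum of $\E[T]$ over exact samplers.
\end{definition}
Other intermediate measurements and classical control are covered by storing outcomes in $\mathcal W$.
For finite $\Omega$, a call to the standard oracle $|i,z\rangle\mapsto|i,z\oplus X_i\rangle$ is a query, and two calls implement any query.
Hence, for that oracle, our lower bounds hold as stated and our upper bounds hold up to a factor of two.

\textit{Ranks.}
To break ties, we attach an independent uniform label to each proposal and regard it as part of the proposal.
This changes neither $w$ nor $T^*$, since Alice can ignore the labels or generate them privately.
Ordering the points by decreasing $r$, and then by label, gives a rank function $U$ that is uniform on $(0,1)$ under $P$.
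Up to null sets, $\{r\ge h\}=\{U\le w(h)\}$, and $r=r_\downarrow(U)$ for a nonincreasing function $r_\downarrow$.
We set $V=U^{-1/2}$, so that $P(V>z)=z^{-2}$ for $z\ge1$.

\section{The Root-Width}
\begin{definition}[Root-Width]
The root-width of $Q$ with respect to $P$ is $\RW=\int_0^\infty\sqrt{w(h)}\,dh\in[1,\infty]$.
\end{definition}
In the notation of \cite[App.~C]{gf}, $\RW-1$ is the generalized divergence $D^\phi[Q\|P]$ with $\phi(x)=\sqrt x-x$.

\begin{lemma}\label{lem:props}
The root-width has the following properties.
\begin{enumerate}[label=(\Roman*)]
\item $\RW=\E[w(H)^{-1/2}]=\frac12\E_P[rV]$. \hfill\textbf{(Representations)}
\item $\exp_2(D_2/2)\le\RW\le\exp_2(D_\infty/2)$, and $\RW\le\frac{\alpha}{\alpha-2}\exp_2\big(\frac{\alpha-1}{\alpha}D_\alpha\big)$ for $\alpha>2$. \hfill\textbf{(R\'enyi bounds)}
\item Every CRS has $\E[\sqrt K]\ge\RW/\sqrt2$, and some CRS has $\E[\sqrt K]\le\RW$. \hfill\textbf{(Classical meaning)}
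\end{enumerate}
\end{lemma}
\begin{proof}
(I): The first identity is immediate, and $\E_P[rV]=\int_0^\infty\int_0^{w(h)}u^{-1/2}\,du\,dh=2\RW$.

(II): Since $h\sqrt{w(h)}\le\int_0^h\sqrt w$, we have $\E_P[r^2]=2\int hw(h)\,dh\le\RW^2$.
The second bound is the Cauchy--Schwarz inequality on the support of $w$.
For the third, integrate the square root of $w(h)\le\min\{1,\E_P[r^\alpha]h^{-\alpha}\}$.

(III): The event $K\ge k$ is independent of $X_k$. Hence, for $u,t>0$,
\[
\int_0^\infty\min\{w(h),u\}\,dh=\Prob[U(X_K)\le u]\le\Prob[K>t]+u\,\E[\min\{K,t\}].
\]
Fix $\alpha\in(0,1)$, set $t=\alpha/u$ and integrate against $\alpha(1-\alpha)u^{-1-\alpha}du$ over $(0,\infty)$.
This gives $\int w^{1-\alpha}dh\le\alpha^{-\alpha}\E[K^\alpha]$.
Conversely, draw $H$ and stop at the first $k$ with $r(X_k)\ge H$.
This is exact by \eqref{eq:layers}, and $\E[K^\alpha]\le\int w^{1-\alpha}dh$ by Jensen's inequality.
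Now take $\alpha=1/2$.
\end{proof}
Thus the quantum cost will be comparable to the least $\E[\sqrt K]$, which can be far below the least $\sqrt{\E[K]}$.
Related moment bounds in terms of R\'enyi divergences appear in \cite{liuverdu,hal}.

\section{Runtime Bound for Quantum Samplers}
\noindent
Our main result has two parts, the first of which is the quantum counterpart of the set inequality in \eqref{eq:classical}.
\begin{theorem}\label{thm:lower}
Every exact quantum sampler satisfies:
\begin{enumerate}[label=(\Roman*)]
\item $c_+\,Q(A)\le\sqrt{P(A)}\,(\E[T]+1)$ for every measurable set $A$.
\item $c_-\,\RW\le\E[T]+1$.
\end{enumerate}
\end{theorem}
To prove it, we pay the sampler a reward $v(X_N)$, charge it a price $\lambda$ per query, and show that it cannot profit.
We track its progress with the recording technique of Zhandry \cite{zhandry}, extended to product measures by Hamoudi and Magniez \cite{hm}.
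The additional ingredients are a time-dependent value for the best recorded proposal, and an interpolation that turns each query into one unit of continuous time without loss.

\begin{definition}[Certificate]
Let $v:\Omega\to[0,\infty)$ be bounded and measurable, and let $\lambda>0$.
Let $\mu(t,z)$ be defined for $t>0$ and $z\in\{0\}\cup v(\Omega)$.
Assume that on compact time intervals it is bounded and Lipschitz in $t$, uniformly in $z$, with right derivative $\partial_t\mu$.
Put $\sigma=\lambda-\partial_t\mu$ and $g(t,z)=\mu(t,z)-\mu(t,0)$.
We call $\mu$ a certificate for $(v,\lambda)$ if
\begin{enumerate}[label=(C\arabic*)]
\item $\mu(t,z)\ge z$, $\mu$ is nondecreasing in $z$, and $\mu(t,0)\to0$ as $t\to0$;
\item $\sigma(t,z)\ge\sigma(t,0)>0$;
\item $4\,\E_P\big[g(t,v)^2/\sigma(t,v)\big]\le\sigma(t,0)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:step}
Let $\mu$ be a certificate and fix $z$. For $(a,b)\in\mathbb R\oplus L^2(P)$, define
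\[
F_t(a,b)=\mu(t,z)\,a^2+\E_P[\mu(t,z\vee v)\,b^2].
\]
Suppose that $a,a'\ge0$, that $a^2+\E_P[b^2]=a'^2+\E_P[b'^2]=m$, and that $|b'-b|\le a+a'$ almost everywhere.
Then $F_{t+1}(a',b')\le F_t(a,b)+\lambda m$ for all $t>0$.
\end{lemma}
\begin{proof}
We first join $\xi=(a,b)$ to $\xi'=(a',b')$ by a path $(a_s,b_s)$, $s\in[0,1]$, of constant norm and with $|\partial_sb_s|\le2|a_s|$ pointwise.
If $b'=b$, then $a'=a$ and the constant path works.
Otherwise, put $c=(b'-b)/(a+a')$, so that $|c|\le1$.
Equality of the norms gives $a'-a=-\E_P[c(b+b')]$. Hence
\[
\xi'-\xi=L(\xi+\xi'),\qquad\text{where}\quad L(a,b)=(-\E_P[cb],\,ca).
\]
On the plane spanned by $(1,0)$ and $(0,c)$, the operator $L$ is $\|c\|_2$ times a quarter turn.
It vanishes on the orthogonal complement.
Therefore $\xi'=(I-L)^{-1}(I+L)\xi$ is obtained from $\xi$ by rotating this plane through the angle $2\arctan\|c\|_2$.
With $\vartheta=\arctan(\|c\|_2)/\|c\|_2\le1$, the path $(a_s,b_s)=e^{2s\vartheta L}\xi$ thus ends at $\xi'$ and has $\partial_sb_s=2\vartheta ca_s$, as required.

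Now differentiate from the right along the path, suppressing the time argument $t+s$. As the norm is constant,
\[
\frac{d}{ds}F_{t+s}(a_s,b_s)=\lambda m-\sigma(z)a_s^2-\E_P[\sigma(z\vee v)b_s^2]+2\,\E_P\big[(\mu(z\vee v)-\mu(z))\,b_s\,\partial_sb_s\big].
\]
The last integrand vanishes where $v\le z$. Where $v>z$, condition (C1) and the AM--GM inequality give
\[
2(\mu(v)-\mu(z))\,b_s\,\partial_sb_s\le4g(v)|a_sb_s|\le\sigma(v)b_s^2+4a_s^2\,g(v)^2/\sigma(v).
\]
By (C3) and (C2), the derivative is at most $\lambda m+(\sigma(0)-\sigma(z))a_s^2\le\lambda m$.
Integrating over $s$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:cert}
If $(v,\lambda)$ has a certificate, then every almost surely halting quantum sampler satisfies $\E[v(X_N)]\le\lambda(\E[T]+1)$.
\end{lemma}
\begin{proof}
We may condition on the private randomness.
A square-integrable, vector-valued function $\psi$ of the proposals has an orthogonal Efron--Stein decomposition $\psi=\sum_S\psi^S$ over finite sets $S\subset\mathbb N$ \cite{es}.
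Here $\psi^S$ depends only on $X_S=(X_j)_{j\in S}$ and has mean zero in each of these variables.
With $\max\emptyset=0$, define
\[
\Phi_t(\psi)=\sum_S\E\Big[\mu\big(t,\max_{j\in S}v(X_j)\big)\,\|\psi^S\|^2\Big]\ge0.
\]
An operator that does not depend on the proposals acts on each $\psi^S$ separately.
Hence $\Phi_t$ is additive over the outcomes of any such measurement, and in particular over the values of the index register.

We claim that for every index $i$ and every measurable unitary-valued map $O$,
\begin{align}
\Phi_{t+1}(O(X_i)\psi)&\le\Phi_t(\psi)+\lambda\,\E\|\psi\|^2,\label{eq:query}\\
\E\big[v(X_i)\|\psi\|^2\big]&\le\Phi_t(\psi)+\lambda\,\E\|\psi\|^2.\label{eq:read}
\end{align}
Fix $S\not\ni i$ and the value of $X_S$, and let $z=\max_{j\in S}v(X_j)$.
Write $\chi(x)$ for $\psi^S+\psi^{S\cup\{i\}}$ as a function of $X_i=x$.
Put $a=\|\E_P\chi\|$ and $b(x)=\|\chi(x)-\E_P\chi\|$.
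Then the sets $S$ and $S\cup\{i\}$ together contribute $F_t(a,b)$ to $\Phi_t(\psi)$, and
\[
a^2+\E_P[b^2]=\E_P\|\chi\|^2,\qquad\big|\,b(x)-\|\chi(x)\|\,\big|\le a.
\]
Multiplication by $O(X_i)$ commutes with averaging over any other coordinate, so it replaces $\chi(x)$ by $O(x)\chi(x)$.
This preserves $\|\chi(x)\|$, so the new pair $(a',b')$ meets the hypotheses of Lemma~\ref{lem:step}.
So does the pair $(0,\|\chi\|)$, for which $F_{t+1}(0,\|\chi\|)\ge\E_P[v\|\chi\|^2]$ by (C1).
Apply the lemma to each pair, average over $X_S$ and sum over $S$.
For fixed $X_i$, the functions $\chi$ belonging to different $S$ are orthogonal, so we obtain \eqref{eq:query} and \eqref{eq:read}.

Finally, let $\psi_{t+1}=O_tC_t\psi_t$ be the unnormalized state of the running sampler, so that $\E\|\psi_t\|^2=\Prob[T\ge t]$.
Fix $\epsilon>0$.
Applying \eqref{eq:query} to each index component of $C_t\psi_t$ and \eqref{eq:read} to each $E_{t,i}\psi_t$, we get
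\[
\Phi_{t+1+\epsilon}(\psi_{t+1})+\E\big[v(X_N)\Ind[T=t]\big]\le\Phi_{t+\epsilon}(\psi_t)+\lambda\,\Prob[T\ge t].
\]
Sum over $t\ge0$, and note that $\Phi_\epsilon(\psi_0)=\mu(\epsilon,0)\to0$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(I): We may assume $p=P(A)>0$.
Take $v=\Ind_A$ and $\lambda=\sqrt p/c_+$.
With $\theta=\min\{2\sqrt p\,t,\pi/4\}$, set
\[
\mu(t,0)=\frac{\theta-\frac12\tan\theta}{2c_+},\qquad\mu(t,1)=\frac{\theta+\frac12\cot\theta}{2c_+}.
\]
The first function increases from $0$, the second decreases to $1$, and $g(t,1)=1/(2c_+\sin2\theta)>0$. This gives (C1).
For all $t>0$, we have $\sigma(t,0)=\lambda/(2\cos^2\theta)$ and $\sigma(t,1)=\lambda/(2\sin^2\theta)$, which gives (C2).
Their product is $4p\,g(t,1)^2$, which gives (C3).
The claim follows from Lemma~\ref{lem:cert}.

(II): Define
\[
\lambda=\frac2{c_-},\qquad\kappa=4\sqrt\nu,\qquad\beta=\frac4{\sqrt\nu}=\kappa+2\lambda,\qquad G=\lambda-\kappa=\frac{2(1-3\nu)}{\sqrt\nu}\approx3.38 .
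\]
Since $\kappa/\beta=\nu$, the equation defining $\nu$ shows that for every $t>0$,
\begin{equation}\label{eq:key}
c_-\int_{\kappa t}^{\beta t}\frac{z-\kappa t}{z^2}\,dz=c_-\Big(\ln\frac1\nu-1+\nu\Big)=\frac{1-5\nu}{2\sqrt\nu}=\frac G4-\sqrt\nu .
\end{equation}
Take $v=\min\{V,n\}$ for an integer $n$, and set
\[
\mu(t,z)=\begin{cases}z\vee\kappa t,&z\le\beta t,\\[2pt]
\frac23z^{3/2}(\beta t)^{-1/2}+\frac13\beta t,&z>\beta t.\end{cases}
\]
This function is continuous and nondecreasing in $z$, and $\mu\ge z$ by the AM--GM inequality. Hence (C1) holds.
We have $\partial_t\mu=\kappa$ for $z\le\kappa t$ and $\partial_t\mu\le0$ otherwise, so (C2) holds with $\sigma(t,0)=G$.
For $z>\beta t$, differentiation and $2\lambda=\beta-\kappa$ give $g=2t\sigma$. Therefore
\[
\Gamma(z):=\frac{g(t,z)^2}{\sigma(t,z)}=\begin{cases}(z-\kappa t)_+^2/\lambda,&z\le\beta t,\\ 2t\,g(t,z),&z>\beta t,\end{cases}
\]
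which is continuous and nondecreasing, with $\Gamma(0)=0$.
As $P(v>z)\le z^{-2}$, equation \eqref{eq:key} yields
\[
\E_P[\Gamma(v)]\le\int_0^\infty\frac{\Gamma'(z)}{z^2}\,dz=\frac G4-\sqrt\nu+\frac{2t}{\sqrt{\beta t}}\int_{\beta t}^\infty z^{-3/2}dz=\frac G4 .
\]
This is (C3).
Apply Lemma~\ref{lem:cert} and let $n\to\infty$.
By exactness and Lemma~\ref{lem:props}(I), we get $2\RW=\E[V(X_N)]\le\lambda(\E[T]+1)$.
\end{proof}

\section{Achievability of the Runtime Bound}
\noindent
Our samplers are built from Algorithm~\ref{alg:run}, in which each Grover iteration also performs a weak measurement.
Such damped searches are known \cite{mizel,amh}; our task is to choose the damping optimally.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{A block of $n$ unused proposals, functions $k_1,\dots,k_m:\Omega\to[-1,1]$.}
Prepare the uniform superposition over the indices $i$ of the block\;
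\For{$t=1$ \KwTo $m$}{
Query: rotate a new qubit to $k_t(X_i)|0\rangle+\sqrt{1-k_t(X_i)^2}\,|1\rangle$, then measure it\;
\If{the outcome is $1$}{measure the index register and \KwRet the result\;}
Reflect the index register about the uniform superposition\;
}
\KwRet failure\;
\caption{A damped Grover run.}\label{alg:run}
\end{algorithm}

Define the \emph{ideal amplitudes} of a run by $f_1=1$ and $f_{t+1}=2\E_P[k_tf_t]-k_tf_t$.
We call $\sum_{t\le m}\E_P[f_t^2]$ its \emph{ideal cost} and $\sum_{t\le m}(1-k_t^2)f_t^2$ its \emph{ideal density}.

\begin{lemma}\label{lem:run}
Fix $k_1,\dots,k_m$ and let $n\to\infty$.
The expected number of queries of Algorithm~\ref{alg:run} tends to its ideal cost.
The sub-probability law of the returned proposal has a $P$-density that tends uniformly to the ideal density.
\end{lemma}
\begin{proof}
Define $\hat f_t$ by the same recursion, with the block average $\hat\E$ in place of $\E_P$.
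Before query $t$, index $i$ has unnormalized amplitude $\hat f_t(X_i)/\sqrt n$.
By symmetry, the cost is $\sum_t\E[\hat f_t(X_1)^2]$ and the density at $x$ is $\sum_t(1-k_t(x)^2)\,\E[\hat f_t(x)^2\mid X_1=x]$.
Both $f_t$ and $\hat f_t$ are bounded by $3^t$, and
\[
\sup|\hat f_{t+1}-f_{t+1}|\le3\sup|\hat f_t-f_t|+2\big|(\hat\E-\E_P)[k_tf_t]\big| .
\]
Given $X_1=x$, the last term has second moment $O(1/n)$, uniformly in $x$.
Induction on $t$ proves both claims.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $Q\ll P$, we have $T^*\le c_+\RW+4$.
\end{theorem}
\begin{proof}
By \eqref{eq:layers} and Lemma~\ref{lem:props}(I), it suffices to sample $P(\cdot\mid A)$ with at most $c_+/\sqrt p+4$ expected queries, where $p=P(A)>0$.

First assume that $\theta=\arcsin\sqrt p\le\pi/12$.
We always take $k_t=1$ off $A$.
The ideal amplitudes then lie in the plane with orthonormal basis $\Ind_{A^c}/\sqrt{1-p}$ and $\Ind_A/\sqrt p$.
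In this plane $f_1$ has angle $\theta$, and the reflection sends an angle $\alpha$ to $2\theta-\alpha$.
Let $j=\lceil\pi/(8\theta)\rceil$ and $\varphi=2j\theta$, so that $\pi/4\le\varphi<\pi/2-\theta$.

In the first $j$ steps, take $k_t=-1$ on $A$. This brings the angle to $\varphi+\theta$.
Afterwards, take $k_t=-\tan(\varphi-\theta)/\tan(\varphi+\theta)$ on $A$.
Each such query moves the angle to $\theta-\varphi$, and the reflection restores it to $\varphi+\theta$.
Meanwhile, the squared norm is multiplied by
\[
\frac{\cos^2(\varphi+\theta)}{\cos^2(\varphi-\theta)}=\Big(\frac{1-\tau}{1+\tau}\Big)^2,\qquad\tau=\tan\varphi\tan\theta\in[\sqrt p,1).
\]
So the ideal success probability tends to $1$ as $m\to\infty$, and the ideal cost is at most
\[
j+\frac{(1+\tau)^2}{4\tau}\le\frac{\pi}{8\sqrt p}+1+\frac1{4\sqrt p}+\frac34=\frac{c_+}{\sqrt p}+\frac74 .
\]
If $\theta>\pi/12$, thin $A$ with independent private coins until it has probability $\sin^2(\pi/12)$.
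The ideal cost is then below $4.24<c_+/\sqrt p+3.6$.

Repeat the run on new blocks until it succeeds.
By Lemma~\ref{lem:run}, taking $m$ and then $n$ large makes the expected total at most $c_+/\sqrt p+4$.
The procedure depends on the proposals only through the bits $\Ind[X_i\in A]$, and it only returns members of $A$.
Hence its output has law exactly $P(\cdot\mid A)$.
\end{proof}

For $Q=P(\cdot\mid A)$ we have $\RW=p^{-1/2}$, and Theorem~\ref{thm:lower}(I) gives $T^*\ge c_+\RW-1$.
Letting $p\to0$ shows that $c_+$ is optimal.

\textit{Remark.}
This search needs only one call per step to the usual bit-flip oracle for $A$.
Prepare the target qubit in a real state whose overlap with its flip is the value of $k_t$ on $A$, and test afterwards whether it has changed.

Next, we show that $c_-$ is approached when $\RW$ is spread smoothly over many scales.
Put $\ell(u)=\sqrt u\,r_\downarrow(u)$ for $0<u<1$ and $\ell(u)=0$ for $u\ge1$. Then
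\begin{equation}\label{eq:ell}
r=\ell(U)\,V,\qquad\RW=\int_0^1\ell(u)\,\frac{du}{2u}.
\end{equation}

\begin{theorem}\label{thm:smooth}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $Q\ll P$,
\[
T^*\le(c_-+\epsilon)\RW+C_\epsilon B,
\]
where $B$ is the total variation of $\ell$ on $(0,\infty)$.
\end{theorem}
\begin{proof}
We first describe a class of runs by linear constraints. We then pick one that samples a long window of values of $V$, and finally combine the windows.

\textit{Schedules.}
A schedule consists of numbers $\eta_t\ge0$ and bounded functions $\gamma_t\ge0$, indexed by a finite interval of integers.
We require that $\gamma_t=0$ at both endpoints, that the first number $\eta_{\rm in}$ is positive, and that
\begin{equation}\label{eq:schedule}
\eta_{t+1}\le\eta_t-2\E_P[\gamma_t],\qquad\gamma_{t+1}\le\gamma_t+2\eta_{t+1}.
\end{equation}
Put $\phi_t=\eta_t-\gamma_t$ and $f_{t+1}=2\E_P[\phi_t]-\phi_t$.
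By \eqref{eq:schedule}, we have $f_{t+1}\ge\eta_{t+1}+\gamma_t\ge|\phi_{t+1}|$.
So $k_t=\phi_t/f_t$, with $0/0=0$, defines a run whose ideal amplitudes are $f_t/\eta_{\rm in}$, up to a shift of the time index.
Suppose that we launch this run with probability $\omega\eta_{\rm in}^2$.
Its contributions to the ideal cost and density are then
\begin{align}
\omega\sum_t\E_P[\phi_t^2]&\le\omega\sum_t\big(\eta_t^2+\E_P[\gamma_t^2]\big),\label{eq:cost}\\
\omega\sum_t(f_{t+1}^2-\phi_{t+1}^2)&\ge\omega\sum_t\big(2\eta_{t+1}(\gamma_t+\gamma_{t+1})+\gamma_t^2-\gamma_{t+1}^2\big)\ge4\omega\sum_t\eta_{t+1}\gamma_t.\label{eq:yield}
\end{align}
The last step holds because the squares telescope and $\eta_t$ is nonincreasing.

\textit{One window.}
Let $\kappa,\beta,G$ be as in the proof of Theorem~\ref{thm:lower}.
Fix $0<\delta\le1/24$, $\Lambda\ge2$ and $M\ge\delta^{-2}$, and set $t_0=\lceil\delta M\rceil$ and $t_1=\lceil\Lambda M\rceil$.
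For $t_0\le t\le t_1$, define
\[
\eta_t=2(\sqrt t-\sqrt{t-1}),\qquad\gamma_t=\min\big\{4\sqrt t,\ c_-(V-\kappa t)_+/\sqrt t\big\}.
\]
The two terms of the minimum agree at $V=\beta t$.
Integrating the tail of $V$ and using \eqref{eq:key}, we find
\[
\E_P[\gamma_t]=\frac{c_-}{\sqrt t}\int_{\kappa t}^{\beta t}\frac{dz}{z^2}=\frac1{4t^{3/2}},\qquad
\E_P[\gamma_t^2]=\frac{1-5\nu}{(1-\nu)t}=\frac{c_-G-1}{t}.
\]
The difference $\eta_t-\eta_{t+1}$ is an average of the convex function $\frac12s^{-3/2}$ under a law with mean $t$.
This gives the first constraint in \eqref{eq:schedule}.
The second holds because, from $t$ to $t+1$, the first term of the minimum grows by $2\eta_{t+1}$ and the other does not grow.

End the schedule with $\eta_{t_1+1}=\gamma_{t_1+1}=0$, and begin it with the ramp
\[
\eta_t=\eta_{t_0}+\frac{t_0-t}{2t_0^{3/2}},\qquad\gamma_t=\frac{t+t_0}{2t_0}\,\gamma_{t_0}\qquad(-t_0\le t<t_0).
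\]
The ramp satisfies \eqref{eq:schedule}, since $2\E_P[\gamma_t]\le\frac12t_0^{-3/2}$, $\gamma_{t_0}\le4\sqrt{t_0}$ and $\eta_t\ge t_0^{-1/2}$.
It has $\eta_{\rm in}^2\le9/t_0$ and adds at most $20\omega$ to \eqref{eq:cost}.
After the ramp we have $\eta_t^2\le1/(t-1)$. So \eqref{eq:cost} is at most
\begin{equation}\label{eq:windowcost}
\omega\big(c_-G\ln(\Lambda/\delta)+C\big)
\end{equation}
for an absolute constant $C$.

To bound the density at a point with $M\le V<\Lambda M$, let $y(t)=4\min\{4,\,c_-(V/t-\kappa)_+\}$.
This function is nonincreasing, is at most $16$, and vanishes for $t\ge t_1$ because $\kappa>1$.
Substituting $z=V/t$ and using \eqref{eq:key} gives $\int_0^\infty y(t)\,dt=GV$.
For $t_0\le t<t_1$, we have $\eta_{t+1}\ge(t+1)^{-1/2}\ge(1-\delta)t^{-1/2}$.
Since $16t_0\le32\delta V\le10\delta GV$, it follows that \eqref{eq:yield} is at least
\[
\omega(1-\delta)\sum_{t=t_0}^{t_1-1}y(t)\ge\omega(1-\delta)(GV-16t_0)\ge\omega(1-11\delta)GV .
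\]
By Lemma~\ref{lem:run}, a large finite block gives a true density of at least $\omega(1-12\delta)GV$ on the window.
Its true cost obeys \eqref{eq:windowcost} after increasing $C$ by one.

\textit{Combining the windows.}
Assume $B<\infty$, and note that $B\ge\sup\ell\ge1/2$ because $\E_P[r]=1$ and $\E_P[V]=2$.
For $j\ge0$, let $M_j=2B\delta^{-2}\Lambda^j$ and $W_j=\{M_j\le V<M_{j+1}\}$.
Let $\ell_j$ and $o_j$ be the infimum and the oscillation of $\ell(U)$ on $W_j$.
Then $\sum_jo_j\le B$, and $\sum_j\ell_j\ln\Lambda\le\RW$ by \eqref{eq:ell}.

Give the run for $W_j$ the weight $\omega_j=\ell_j/((1-12\delta)G)\le B$.
The launch probabilities sum to at most $\sum_j9B/(\delta M_j)\le9\delta<1$, so we can use them to launch at most one run.
If run $j$ returns an index, we spend one more query on it to decide at random whether to keep it.
By the density bound above, we can choose the acceptance probability so that the kept proposals contribute exactly the density $\ell_jV\Ind_{W_j}$.

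Let $r'=r-\sum_j\ell_jV\Ind_{W_j}\ge0$.
With probability $\E_P[r']$, no index has been kept.
In that case, we sample the density $r'/\E_P[r']$ from unused proposals by Theorem~\ref{thm:upper}.
The resulting sampler is exact, and
\[
\E[T]\le\frac{c_-G\ln(\Lambda/\delta)+C}{(1-12\delta)\,G\ln\Lambda}\,\RW+5+c_+\int_0^\infty\sqrt{P(r'\ge h)}\,dh .
\]
The last integral is subadditive over disjoint parts of $\Omega$.
The part $\{V<M_0\}$ contributes $\int\sqrt{(w(h)-M_0^{-2})_+}\,dh\le\frac{M_0}2\int w(h)\,dh=B\delta^{-2}$.
The window $W_j$ contributes at most $o_jM_{j+1}\sqrt{P(W_j)}\le\Lambda o_j$.
So the integral is at most $(\delta^{-2}+\Lambda)B$, and also $5\le10B$.
Choosing $\delta$ small and then $\Lambda$ large, depending only on $\epsilon$, completes the proof.
\end{proof}

\section{The Codelength of Quantum Samplers}
\noindent
As in \cite{gf}, we measure the codelength by $\Ent[N]$.
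Given $N=i$, the density of $X_N$ is at most $1/\Prob[N=i]$, so its channel simulation divergence from $P$ is at most $-\log_2\Prob[N=i]$.
Since $D_{CS}$ is convex under mixtures of targets \cite[App.~C]{gf}, every exact sampler has $\Ent[N]\ge D_{CS}[Q\|P]$.
The samplers above use large blocks and need not come close to this bound.
We now show that a constant factor in the runtime is enough to repair this.

\begin{theorem}\label{thm:code}
For all $Q\ll P$, there is an exact quantum sampler with
\[
\E[T]\le17\,\RW\qquad\text{and}\qquad\Ent[N]\le D_{CS}[Q\|P]+7 .
\]
\end{theorem}
\begin{proof}
Define $J\ge0$ by $4^{-J-1}<w(H)\le4^{-J}$.
Then $\E[2^J]\le\RW$ and $\E[2J]\le D_{CS}[Q\|P]$.
Let $q_j=\Prob[J=j]$ and $S_j=\Prob[J\ge j]$.
For $q_j>0$, put $\rho_j=q_j/S_j$ and $n_j=\lceil\rho_j4^j\rceil\le4^j$, and reserve infinitely many blocks of size $n_j$, with all blocks disjoint.
Like greedy rejection sampling \cite{harsha}, we work through the layers from the widest to the narrowest, with one stage for each such $j$.

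In stage $j$, draw $h$ from the law of $H$ given $J=j$, and let $A=\{r\ge h\}$ and $p=w(h)$.
Exact Grover search \cite[Sec.~2.1]{bhmt} finds a unique marked item among $n$ with certainty, using $\lceil\pi/(4\arcsin n^{-1/2})-1/2\rceil$ queries.
A \emph{trial} runs this search for $A$ on the next block of the stage, and checks the result with one more query.
It uses at most $\frac\pi42^j+\frac32$ queries.
Its success probability $s$ depends only on $n_j$ and $p$.
As $p(1-p)^{n_j-1}$ increases on $[0,1/n_j]$,
\[
s\ge n_jp(1-p)^{n_j-1}\ge n_j4^{-j-1}(1-n_j4^{-j-1})\ge3\rho_j/16 .
\]
Before each trial, abandon the stage with probability $1-\zeta$.
At the first successful trial, stop and return its index.
We choose $\zeta\in(0,1]$ so that the success probability $\zeta s/(1-\zeta(1-s))$ of the stage equals $\rho_j$.
The expected number of trials in the stage is then $\rho_j/s\le16/3$.
Given success, the number $Z$ of the successful trial is geometric with mean $1+(1-s)\rho_j/s\le19/3$.

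The success probability of a stage does not depend on $h$, so the final stage and level are distributed as $(J,H)$.
Given these, the output has law $P(\cdot\mid A)$, because trials depend on their blocks only through membership in $A$.
By \eqref{eq:layers}, the sampler is exact. Since $J+1\le2^J$,
\[
\E[T]\le\frac{16}3\sum_jS_j\Big(\frac\pi42^j+\frac32\Big)\le\frac{16}3\Big(\frac\pi2+\frac32\Big)\E[2^J]\le17\,\RW .
\]
The index is determined by the stage, the trial number and the position in the block.
Moreover, $n_j/q_j\le4^jS_j^{-1}(1+4^{-j}/q_j)$. Hence
\[
\Ent[N]\le\Ent[Z]+\E\Big[\log_2\frac{n_J}{q_J}\Big]\le\Ent[Z]+\E[2J]+\E\Big[\log_2\frac1{S_J}\Big]+\E\Big[\log_2\Big(1+\frac{4^{-J}}{q_J}\Big)\Big].
\]
The first term is at most $\log_2(19e/3)$, since $\E[Z]\le19/3$.
The third is at most $-\int_0^1\log_2u\,du=\log_2e$, and the fourth is at most $\log_2(7/3)$ by Jensen's inequality.
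These three bounds sum to less than $7$.
\end{proof}

\section{Gaussian Channel Simulation}\label{sec:gauss}
\noindent
\textit{Shifted Gaussians.}
Here $D_\infty=\infty$, so by \eqref{eq:classical} every CRS has infinite expected runtime.
The quantum cost is finite, and it shows that $c_-$ is optimal.

\begin{theorem}\label{thm:gauss}
Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(m,I)$ in any dimension, and let $s=\|m\|$. As $s\to\infty$,
\[
T^*\sim c_-\RW\sim c_-\,(2\pi s^2)^{1/4}\,e^{s^2/2}.
\]
\end{theorem}
\begin{proof}
Let $x$ be the coordinate along $m$.
Then $r=e^{sx-s^2/2}$, and the rank is the standard normal tail probability $\Psi(x)$.
Let $\mathsf M(x)=\sqrt{2\pi}\,e^{x^2/2}\Psi(x)$ be Mills' ratio.
As a function of $x$,
\[
\ell=r\sqrt{\Psi(x)}=(2\pi)^{-1/4}\,e^{s^2/2}\,e^{-(x-2s)^2/4}\sqrt{\mathsf M(x)},\qquad\RW=s\int_{\mathbb R}\ell\,dx .
\]
We have $\ell\le e^{sx-s^2/2}$ for $x<0$ and $\ell=O(e^{s^2/4})$ on $[0,s]$, so these ranges are negligible.
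For $x\ge s$ we have $\mathsf M(x)\le1/s$, while $\mathsf M(2s+z)\sim1/(2s)$ for each fixed $z$.
Dominated convergence gives $\RW\sim(2\pi s^2)^{1/4}e^{s^2/2}$, and the same estimates give $\max\ell=O(\RW/s)$.
The function $\ell$ is log-concave in $x$ and vanishes at $\pm\infty$, so $B=2\max\ell=o(\RW)$.
Theorems~\ref{thm:lower}(II) and~\ref{thm:smooth} now give the claim.
\end{proof}

\textit{Product targets.}
Let $Q\ne P$ satisfy $D_\alpha[Q\|P]<\infty$ for some $\alpha>2$.
R\'enyi divergences are additive over products.
So Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with Lemma~\ref{lem:props}(II) as $\alpha\downarrow2$, give
\[
\lim_{d\to\infty}\frac1d\log_2T^*(Q^{\otimes d},P^{\otimes d})=\frac12D_2[Q\|P].
\]
For the pair $Q=\mathcal N(1,1/4)$ and $P=\mathcal N(0,1)$ studied in \cite{gf}, this exponent is about $0.71$.
In comparison, the classical exponent is about $1.96$, and that of amplified rejection sampling is about $0.98$.

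\section{Discussion and Future Work}
\noindent
We have shown that under quantum queries, the root-width replaces $\exp_2(D_\infty[Q\|P])$ as the expected cost of exact sampling, and we found the best leading constants on both sides.
The width function therefore governs both resources: the codelength through $-\int w\log_2w$, and the number of queries through $\int\sqrt w$.

Our results count queries only. They do not charge for the other gates or for computing the damping from $w$.
Three questions remain open.
First, we do not know the leading constant for families covered by neither extreme, such as the Laplace targets of \cite{gf}.
Second, we have not determined whether the sharp runtime constants are compatible with a codelength of $D_{CS}[Q\|P]+O(1)$.
Finally, our samplers occasionally need very long coherent runs, and it would be useful to know the optimal cost when the length of a run is capped.

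\end{document}
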